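\documentclass[conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsfonts}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bfx}{\boldsymbol{x}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\tri}{\operatorname{tri}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\poly}{\operatorname{poly}}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{rem}{Remark}
\newtheorem{assume}{Assumption}
\newtheorem{problem}{Problem}

\begin{document}

\title{On Removable and Undetectable Stealth Attacks:\\
A Depth Threshold for Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stealth attack alters an Artificial Intelligence (AI) system so that it
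misbehaves on a secret trigger and still passes validation. Tyukin, Higham
and Gorban showed that exposing such an attack can require exponentially many
validation points. We ask whether the owner can defeat it by any
polynomial-time method. For data with independent features, the answer changes
between one and two hidden layers.

If the original network has one hidden layer, with any Lipschitz activation
and polynomially bounded width and weights, then every attack that passes a
polynomial amount of validation can be removed in polynomial time. The attack
may have any form, and only the outputs of the attacked system are used. The
result is unconditional and also covers the equidistribution in the ball.
With two hidden layers, assuming hardness of Learning With Errors, there are
ReLU networks on independent bits and attacks on them that no polynomial-time
test can detect, even when it is shown all the weights and the trigger itself.
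One further layer gives the same conclusion in the ball.
\end{abstract}

\section*{Notation}

\begin{itemize}
\item $[m]=\{1,\dots,m\}$, and $\Int_q$ is the ring of integers modulo $q$;
\item $\mathbb{B}_n$ is the Euclidean unit ball, and $V_n$ is its volume;
\item $\relu(y)=\max\{y,0\}$, and $\sign$ takes values $\pm1$;
\item $\clip_\gamma(y)$ is the point of $[-\gamma,\gamma]$ nearest to $y$,
and $\clip=\clip_1$;
\item $\tri(y)=1-4\operatorname{dist}(y,\Int)$; this function is
$4$-Lipschitz and satisfies $\tri(y+\frac12)=-\tri(y)$;
\item $\mathbf{1}[\cdot]$ is an indicator, and $\Ex_\mu$ is the mean under
$\mu$;
\item a quantity is \emph{negligible} if it is $O(\lambda^{-c})$ for every
$c$ as $\lambda\to\infty$;
\item two random objects are \emph{indistinguishable} if every family of
Boolean circuits of size polynomial in $\lambda$ accepts them with
probabilities that differ negligibly.
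\end{itemize}

\section{Background and Motivation}

Someone with access to the code of an AI system can change its response to one
input and leave almost no trace elsewhere. Tyukin, Higham and Gorban
\cite{THG} named this a \emph{stealth attack}. They proved that, for a trigger
drawn at random from $\mathbb{B}_n$, one added neuron suffices, and that the
change is unlikely to show on a validation set unless that set is
exponentially large in $n$. The attack was later strengthened and carried out
on image classifiers \cite{THBWG}.

These results defeat one defence, namely comparison of outputs on a fixed set.
An owner can do much more. The owner can read the weights, query the system at
chosen points, rebuild it from its answers, and examine each input before
acting on the output. The basic question is therefore whether stealth attacks
survive \emph{every} efficient defence, and which property of the system
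decides this.

Several works construct backdoors that cannot be found by inspecting the
weights \cite{GKVZ,BRV,CPP}. Their guarantees concern an inspector who has not
seen the trigger. Christiano, Hilton, Lecomte and Xu \cite{CHLX} introduced a
stronger defender, who sees the trigger when it is used. With unlimited
computation this defender succeeds whenever the attack affects a fraction of
the data much smaller than the inverse VC dimension. In polynomial time, they
defended decision trees on uniform inputs, and they ruled out a defence for
general circuits using indistinguishability obfuscation. They left shallow
circuits open.

Goldwasser, Shafer, Vafa and Vaikuntanathan \cite{GSVV} proposed removing
backdoors without detecting them. They achieved this when the true labels are
close to a linear function, a polynomial, or a function with heavy Fourier
coefficients. Also related is the algorithm of Chen, Klivans and Meka
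\cite{CKM}, which learns ReLU networks with one hidden layer from real-valued
queries when the data are Gaussian.

In this work we locate the depth at which efficient defence stops being
possible. With one hidden layer, stealth attacks can be removed, for all
Lipschitz activations and all product distributions, and even if the system
reveals only class labels. With two hidden layers, under a standard lattice
assumption, they cannot always be detected.

\section{General Framework}

Inputs lie in $[-1,1]^n$, which contains both $\mathbb{B}_n$ and $\{0,1\}^n$,
and are drawn from a distribution $\mu$. A network computes a real score $f$,
and the system returns
\begin{equation}\label{eq:system}
\F=\clip(f):\ [-1,1]^n\rightarrow[-1,1].
\end{equation}
The values $\pm1$ are the two confident decisions. A ReLU network, with an
affine output layer, has \emph{size $S$} if its input dimension, its number of
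neurons, and the absolute values of all its weights and biases are at most
$S$.

\begin{defn}\label{def:attack}
An $(\varepsilon,\Delta)$-stealth attack on $\F$ with trigger $\bfx'$ is a map
$\F_a:[-1,1]^n\rightarrow[-1,1]$ such that
\[
\Ex_\mu|\F_a-\F|\leq\varepsilon,\qquad
|\F_a(\bfx')-\F(\bfx')|\geq\Delta .
\]
\end{defn}

This is the requirement of \cite{THG} for a validation set sampled from $\mu$.
Indeed, suppose that with probability at least $1/2$ the two maps agree within
$\varepsilon_0$ on $M$ independent points. Then
$\mu(|\F_a-\F|>\varepsilon_0)\leq1/M$, so the first inequality holds with
$\varepsilon=\varepsilon_0+2/M$. Conversely, by Markov's inequality, an
$(\varepsilon,\Delta)$-attack passes such a test with tolerance
$\sqrt{\varepsilon}$ with probability at least $1-M\sqrt\varepsilon$.

We study the real-valued form of the game in \cite{CHLX}.

\begin{problem}[Detection]\label{problem:detect}\normalfont
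A system $\F$ is fixed, and then a trigger $\bfx'$ is drawn from $\mu$. The
attacker sees both and chooses $\F_a$. A detector, who knows $\mu$ and has
private random bits, receives either $(\F,\bfx')$ or $(\F_a,\bfx')$, including
the weights of the system. A \emph{false alarm} is an alarm in the first case.
A \emph{miss} is the event, in the second case, that $\F_a$ is an
$(\varepsilon,\Delta)$-stealth attack and no alarm is raised.
\end{problem}

\begin{defn}\label{def:defendable}
Networks with $L$ hidden layers are defendable on independent bits if for
every $\beta>0$ there is a $c$ with the following property. For all $S\geq2$
and every product distribution on $\{0,1\}^n$, $n\leq S$, some detector
running in time $S^c$ has both error probabilities at most $\beta$ whenever
$\F$ and $\F_a$ are given by ReLU networks of size $S$ with $L$ hidden layers,
$\varepsilon=S^{-c}$, and $\Delta=1$.
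\end{defn}

We show that this holds for $L=1$ and, under the lattice assumption, fails for
every $L\geq2$. The two directions rest on the following observations.
\begin{itemize}
\item[i)] One hidden layer is a superposition of functions that factor over
the coordinates. Whenever a function correlates with such a product, a single
pass through the coordinates finds an explicit function that also correlates
with it. The neurons never have to be identified.
\item[ii)] Two hidden layers can evaluate a product of a constant number of
matrices modulo $q$, each matrix being selected by one block of the input.
This is enough to hide a change at one location.
\end{itemize}

Section~\ref{sec:remove} proves the removal theorem.
Section~\ref{sec:attack} constructs the undetectable attacks and derives the
threshold. Section~\ref{sec:conclusion} states what remains open.

\section{Removing Stealth Attacks: One Hidden Layer}\label{sec:remove}

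\begin{assume}\label{assume:data}
There is a product distribution $\nu=\nu_1\times\dots\times\nu_n$ on
$[-1,1]^n$ with respect to which $\mu$ has a density $\rho\leq C$. The owner
can evaluate $\rho$, compute the $\nu_t$-probability of an interval, and
sample from $\nu_t$ conditioned on an interval.
\end{assume}

\begin{assume}\label{assume:net}
For some integer $S\geq1$, the score of the original system is
\begin{equation}\label{eq:onelayer}
f(\bfx)=\sum_{j=1}^{S}g_j\Big(\sum_{t=1}^n e_{jt}(x_t)\Big),
\end{equation}
where all $g_j,e_{jt}:\Real\rightarrow\Real$ are $S$-Lipschitz and have
absolute value at most $S$ at $0$.
\end{assume}

These assumptions cover the following situations.
\begin{itemize}
\item Known product distributions have $C=1$.
\item For the equidistribution in $\mathbb{B}_n$, let $\nu_t$ be the centered
Gaussian of variance $1/n$ conditioned on $[-1,1]$. Stirling's formula gives
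$\rho\leq\Gamma(\frac n2+1)(2e/n)^{n/2}\leq3\sqrt n$. Hence any known density
on $\mathbb{B}_n$ bounded by $C_0/V_n$, as in the Smeared Absolute Continuity
condition of \cite{THG}, has $C\leq3C_0\sqrt n$.
\item Affine $e_{jt}$ give ordinary networks with one hidden layer, including
all such ReLU networks of size $S$. General $e_{jt}$ allow a nonlinear
\emph{embedding} of each feature before the hidden layer.
\end{itemize}
The owner knows $S$ but not the functions $g_j,e_{jt}$. Nothing is assumed
about the architecture or the weights of $\F_a$.

We describe the algorithm in exact arithmetic. It averages samples, multiplies
and diagonalizes matrices of polynomial order, and makes comparisons that have
inverse-polynomial slack, so polynomially many digits suffice.

\begin{thm}\label{thm:remove}
Let Assumptions \ref{assume:data} and \ref{assume:net} hold, and let
$\delta\in(0,1)$. Let either $\F=\clip(f)$ and $\omega=0$, or $\F=\sign(f)$
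and $\omega=\mu(|f|<1)$. There is a randomized algorithm, not depending on
$f$, that queries a given map $H:[-1,1]^n\rightarrow[-1,1]$ and returns an
explicit map $h_H:[-1,1]^n\rightarrow[-1,1]$. Its number of queries, its
running time, and the cost of evaluating $h_H$ are at most
$Q=\poly(n,S,C,1/\delta)$. It has the following properties.
\begin{itemize}
\item[a)] With probability at least $1-\delta$,
\[
\Ex_\mu(h_\F-\F)^2\leq\delta+2\omega .
\]
\item[b)] If $\Ex_\mu|\F_a-\F|\leq\varepsilon$ and the two runs use the same
random choices, then, with probability at least $1-Q\varepsilon$,
$h_{\F_a}=h_\F$ at every point.
\item[c)] In Problem~\ref{problem:detect}, the detector that receives
$(H,\bfx')$ and raises an alarm when $|h_H(\bfx')-H(\bfx')|\geq\Delta/2$ has
both error probabilities at most
\[
\delta+4(\delta+2\omega)/\Delta^2+Q\varepsilon .
\]
\end{itemize}
\end{thm}

Part b) says that the attack is erased: the owner obtains the very system that
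would have been obtained had there been no attack. This holds for any number
of triggers, however they are chosen.

To prepare the proof, split $[-1,1]$ into $m=\lceil4nS^3/\delta\rceil$ equal
intervals. Each input then lies in a cell $\xi\in[m]^n$, and we regard
functions of $\xi$ as functions of $\bfx$. Let $\bar\nu$ be the product
distribution on $[m]^n$ induced by $\nu$, and let $\langle\cdot,\cdot\rangle$
be the inner product of $L^2(\bar\nu)$. Intervals of probability zero are
ignored. A \emph{product function} is a function
$\varphi(\xi)=\prod_t\varphi_t(\xi_t)$ with complex factors satisfying
$|\varphi_t|\leq1$.

The first lemma is a Fourier expansion in the manner of Barron \cite{Barron}.

\begin{lem}\label{lem:expand}
Let $\bar f(\xi)$ be the value of $f$ at the center of the cell $\xi$. Then
$|f-\bar f|\leq\delta/4$, and $\bar f=\sum_l c_l\varphi^{(l)}$, where the
$\varphi^{(l)}$ are product functions and $\sum_l|c_l|\leq B:=6nS^3$.
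\end{lem}

{\it Proof of Lemma \ref{lem:expand}}.
Moving each coordinate by at most $1/m$ changes $f$ by at most
$nS^3/m\leq\delta/4$.

The argument of $g_j$ in (\ref{eq:onelayer}) lies in $[-R,R]$, where $R=2nS$.
Extend $g_j$ from this interval by reflection to an $S$-Lipschitz function of
period $4R$, with Fourier coefficients $\hat g_l$. Parseval's identity for the
derivative gives $\sum_l l^2|\hat g_l|^2\leq(2RS/\pi)^2$. By the
Cauchy--Schwarz inequality,
\[
\sum_l|\hat g_l|\leq(S+RS)+\frac{\pi}{\sqrt3}\cdot\frac{2RS}{\pi}\leq3RS .
\]
Each exponential $\exp(\mathrm{i}\pi ly/(2R))$, evaluated at
$y=\sum_te_{jt}(x_t)$, factors over the coordinates. Summing over $j$ proves
the lemma. $\square$

The next lemma is the main step. It applies the successive truncations of the
tensor-train decomposition \cite{Oseledets}, and estimates the matrices
involved from pairs of queries with a common suffix, as in the algorithms of
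Goldreich and Levin and of Kushilevitz and Mansour \cite{GL,KM}. A similar
sweep is used in \cite{Bakshi} to learn matrix product states from copies of a
quantum state.

\begin{lem}\label{lem:sweep}
Let $r:[m]^n\rightarrow[-1,1]$, and suppose that a call at $\xi$ returns an
independent random number in $[-1,1]$ with mean $r(\xi)$. For
$\tau,\eta\in(0,1)$, an algorithm of cost $\poly(n,m,1/\tau,1/\eta)$ returns a
function $p:[m]^n\rightarrow[-1,1]$, computable at the same cost, such that
with probability at least $1-\eta$,
\begin{equation}\label{eq:sweep}
|\langle r,\varphi\rangle|\leq2n\tau+|\langle r,p\rangle|/\tau
\end{equation}
for every product function $\varphi$. The calls are made at points drawn in
advance, each of which has distribution $\bar\nu$.
\end{lem}

{\it Proof of Lemma \ref{lem:sweep}}.
For $t=0,\dots,n$ we construct a space $\mathcal{U}_t$ of real functions of
$(\xi_1,\dots,\xi_t)$, of dimension at most $2/\tau^2$, together with an
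orthonormal basis. The space $\mathcal{U}_0$ consists of the constants.

Given $\mathcal{U}_{t-1}$, put
$\mathcal{W}_t=\mathcal{U}_{t-1}\otimes L^2(\bar\nu_t)$. Multiplying the basis
of $\mathcal{U}_{t-1}$ by the normalized indicators of the values of $\xi_t$
gives an orthonormal basis $\psi_1,\dots,\psi_d$ of $\mathcal{W}_t$, with
$d\leq2m/\tau^2$. Write $\xi=(y,z)$, where $y$ consists of the first $t$
coordinates, and define
\[
\kappa_i(z)=\Ex_y[\psi_i(y)r(y,z)],\quad
G_{il}=\Ex_z[\kappa_i(z)\kappa_l(z)] .
\]
The matrix $G$ is positive semidefinite. By Bessel's inequality its trace is
at most $1$.

Draw $y,y',z$ independently, and let $Z,Z'$ be the results of calls at $(y,z)$
and $(y',z)$. The variable $\psi_i(y)\psi_l(y')ZZ'$ has mean $G_{il}$. Its
second moment is at most $\Ex\psi_i^2\,\Ex\psi_l^2=1$. Average
$N=\lceil16nm^2/(\eta\tau^8)\rceil$ fresh samples of this matrix and
symmetrize, obtaining $\hat G$. The expected squared Frobenius error is at
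most $d^2/N$. Hence, except with probability $\eta/n$,
\begin{equation}\label{eq:gram}
\|\hat G-G\|_{\mathrm{op}}\leq\tau^2/2 .
\end{equation}
Let $\mathcal{U}_t\subset\mathcal{W}_t$ have as its basis the orthonormal
eigenvectors of $\hat G$ with eigenvalues at least $\tau^2$.

Assume from now on that (\ref{eq:gram}) holds at every step. Then, as a
quadratic form on unit vectors, $G$ is at least $\tau^2/2$ on $\mathcal{U}_t$
and at most $3\tau^2/2$ on its orthogonal complement in $\mathcal{W}_t$. The
first bound gives $\dim\mathcal{U}_t\leq2/\tau^2$. It also gives
$\dim\mathcal{U}_n\leq1$, because for $t=n$ the suffix $z$ is empty and $G$
has rank at most one. (If either dimension bound fails, the algorithm stops
and returns $p=0$.) Let $v$ be a unit vector spanning $\mathcal{U}_n$, or
$v=0$ if $\mathcal{U}_n=\{0\}$, and return
\[
p=\clip(\tau v).
\]
Every basis function, including $v$, can be evaluated by at most $n$
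matrix--vector products.

Let $\Pi_t$ be the orthogonal projector onto
$\mathcal{U}_t\otimes L^2(\bar\nu_{t+1}\times\dots\times\bar\nu_n)$. Since
$\Pi_0$ is the identity,
\begin{equation}\label{eq:telescope}
r=\sum_{t=1}^n(\Pi_{t-1}-\Pi_t)r+\langle r,v\rangle v .
\end{equation}
Fix $t$ and write a product function as $\varphi=\varphi'(y)\varphi''(z)$. Let
$\sum_i\alpha_i\psi_i$ be the projection of $\varphi'$ onto the (complexified)
orthogonal complement of $\mathcal{U}_t$ in $\mathcal{W}_t$. Then
$\sum_i|\alpha_i|^2\leq1$, and
\begin{align*}
|\langle(\Pi_{t-1}-\Pi_t)r,\varphi\rangle|
&=\Big|\Ex_z\Big[\varphi''(z)\sum_i\alpha_i\kappa_i(z)\Big]\Big|\\
&\leq(\alpha^*G\alpha)^{1/2}\leq\sqrt{3/2}\,\tau .
\end{align*}
With (\ref{eq:telescope}) this yields
$|\langle r,\varphi\rangle|\leq\sqrt{3/2}\,n\tau+|\langle r,v\rangle|$.
Finally,
\[
|v-p/\tau|=\max\{|v|-1/\tau,0\}\leq\tau v^2/4,
\]
so $|\langle r,v\rangle|\leq|\langle r,p\rangle|/\tau+\tau/4$. This proves
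(\ref{eq:sweep}). $\square$

We now apply the lemma repeatedly to a residual. Combining a correlation
search with boosting goes back to Jackson \cite{Jackson}, and clipped updates
of the kind below appear in \cite{TTV}.

{\it Proof of Theorem \ref{thm:remove}}.
Set $\tau=\delta/(16nBC)$ and $J=\lfloor\tau^{-4}\rfloor+1$. The algorithm
maintains a function $h:[m]^n\rightarrow[-1,1]$, initially $0$.

A call at $\xi$ is answered as follows. Draw $\bfx$ from $\nu$ conditioned on
the cell $\xi$, and accept it with probability $\rho(\bfx)/C$. If it is
rejected, return $0$. Otherwise draw $U$ uniformly from $[-1,1]$ and return
\[
\tfrac12\big(\sign(H(\bfx)-U)-h(\xi)\big).
\]
The mean $r(\xi)$ of this answer satisfies, for every real function $\psi$ on
$[m]^n$,
\begin{equation}\label{eq:residual}
2C\langle r,\psi\rangle=\Ex_\mu[(H-h)\psi].
\end{equation}

In each round, apply Lemma~\ref{lem:sweep} with $\eta=\delta/(2J)$ to obtain
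$p$. Then use fresh calls at points drawn from $\bar\nu$ to estimate
$\langle r,\psi\rangle$ for the four functions $\psi\in\{\pm p,\pm h\}$. By
Chebyshev's inequality, polynomially many calls make all four errors at most
$\tau^2/4$, except with probability $\eta$. If some estimate is at least
$3\tau^2/4$, take the corresponding $\psi$ and update
\[
h\leftarrow\clip(h+\tau^2\psi).
\]
Otherwise stop. After at most $J$ rounds, return $h_H=h$. This function is
evaluated by replaying the updates, so all costs are polynomial.

\emph{Part a).} Let $H=\F$. With probability at least $1-\delta$, every
application of Lemma~\ref{lem:sweep} and every estimate succeeds; assume that
this happens. At an update we have $\langle r,\psi\rangle\geq\tau^2/2$.
Clipping does not increase the distance to $\F$, and $C\geq1$. So by
(\ref{eq:residual}) each update lowers $\Ex_\mu(\F-h)^2$ by at least
$2C\tau^4-\tau^4\geq\tau^4$. The initial value is at most $1$, and therefore
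the stopping rule is met within $J$ rounds.

At that moment $|\langle r,p\rangle|$ and $|\langle r,h\rangle|$ are at most
$\tau^2$. By (\ref{eq:sweep}), $|\langle r,\varphi\rangle|\leq3n\tau$ for all
product functions. Lemma~\ref{lem:expand}, (\ref{eq:residual}) and
$|\F-h|\leq2$ now give
\begin{equation}\label{eq:orth}
\Ex_\mu[(\F-h)(f-h)]\leq2C(3nB\tau+\tau^2)+\frac\delta2\leq\delta .
\end{equation}
Consider the identity
\[
(\F-h)^2=(\F-h)(f-h)+(\F-h)(\F-f).
\]
Where $|f|\geq1$ we have $\F=\sign(f)$, and the last term is nonpositive
because $|h|\leq1$. Where $|f|<1$, the last term is $0$ if $\F=\clip(f)$ and
at most $2$ if $\F=\sign(f)$. Taking means and using (\ref{eq:orth}) proves
a).

\emph{Part b).} The points $\bfx$, the acceptance decisions and the variables
$U$ can all be drawn before the run, and each $\bfx$ has distribution $\nu$.
The algorithm sees $H$ only through the signs of $H(\bfx)-U$ at accepted
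points. For any one call, the probability that the point is accepted and this
sign differs between $\F$ and $\F_a$ is
\[
\Ex_\nu\Big[\frac\rho C\cdot\frac{|\F_a-\F|}{2}\Big]\leq\varepsilon .
\]
If this happens at none of the at most $Q$ calls, the two runs are identical.

\emph{Part c).} The map $h_\F$ is independent of $\bfx'$. By a) and Markov's
inequality, $|h_\F(\bfx')-\F(\bfx')|<\Delta/2$ except with probability
$\delta+4(\delta+2\omega)/\Delta^2$. On this event there is no false alarm. If
moreover $h_{\F_a}=h_\F$ and $\F_a$ is an $(\varepsilon,\Delta)$-attack, then
$|h_{\F_a}(\bfx')-\F_a(\bfx')|>\Delta/2$ and the alarm is raised. Since $\F_a$
is independent of the detector's random choices, b) completes the proof.
$\square$

\begin{rem}\normalfont
For $\|\bfx'\|\geq1/2$, the ReLU neuron added in \cite{THG} is active only on
a cap of $\mathbb{B}_n$ of relative volume at most $(15/16)^{n/2}$. Random
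validation needs exponentially many points to meet this cap. For systems of the
form (\ref{eq:onelayer}), Theorem~\ref{thm:remove} erases the attack with
polynomially many queries, however large the weights of the added neuron are.
\end{rem}

\begin{rem}\normalfont
The proof uses Assumption~\ref{assume:net} only through
Lemma~\ref{lem:expand}. It therefore also covers a majority vote of an odd
number $s$ of arbitrary halfspaces on $\{0,1\}^n$, with the points themselves
as cells and $\omega=0$. Indeed, each halfspace has integer weights of size
$2^{O(n\log n)}$ \cite{Muroga}, and the Fourier coefficients of an interval in
$\Int_N$ have absolute sum $O(\log N)$, so $B=O(sn\log n)$. In particular, a)
learns this class from membership queries in polynomial time under any known
product distribution. The algorithm of \cite{GKM}, which handles arbitrary
functions of $s$ halfspaces, takes time exponential in $s$.
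\end{rem}

\begin{rem}\normalfont
Retraining on independent samples cannot replace the paired queries. A DNF
formula is a system (\ref{eq:system}) with one hidden layer. Such formulas are
hard to learn from random examples on suitably biased independent bits, if
local pseudorandom generators of polynomial stretch exist \cite{DV}.
\end{rem}

\section{Undetectable Stealth Attacks: Two Hidden Layers}\label{sec:attack}

Since a defender with unlimited computation succeeds \cite{CHLX}, a negative
result must rest on computational hardness. Let $\chi$ be the centered
Gaussian of variance $\lambda$, rounded to an integer and conditioned on
$[-\lambda,\lambda]$.

\begin{assume}[Learning With Errors]\label{assume:lwe}
Let $N$ and a prime $q\geq\lambda^2$ be bounded by polynomials in $\lambda$.
Let $A\in\Int_q^{\lambda\times N}$ be uniform, and let the row vectors $s,e$
have independent entries drawn from $\chi$. Then $(A,sA+e)$ is
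indistinguishable from a uniform pair.
\end{assume}

This is Regev's assumption \cite{Regev} with polynomial modulus, in its
equivalent form with a short secret \cite{ACPS}. We also need one
unconditional result on lattice trapdoors.

\begin{fact}[\cite{GPV,MP}]\label{fact:trap}
Let $q$ be a prime bounded by a polynomial in $\lambda$. For some
$w''=O(\lambda\log q)$, one can generate in polynomial time a matrix
$A''\in\Int_q^{\lambda\times w''}$, within negligible total variation distance
of uniform, together with a trapdoor. Given the trapdoor and any
$y\in\Int_q^\lambda$, one can sample in polynomial time a vector
$d\in\Int^{w''}$ with $A''d=y$ and $\|d\|_\infty\leq\lambda^2$, except with
negligible probability. For polynomially many independent uniform $y$, the
joint distribution of $A''$ and the samples is within negligible distance of
$A''$ together with independent draws from a fixed, efficiently samplable
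discrete Gaussian.
\end{fact}

\begin{thm}\label{thm:attack}
Let Assumption~\ref{assume:lwe} hold, let $c\geq1$ and $\eta\in(0,1)$, and fix
an integer $k\geq\max\{15c,40\ln(2/\eta)\}$. Put $m=\lambda^{10k}$ and
$S=m^3$. Consider either of the following cases:
\begin{itemize}
\item[i)] $L=2$, and $\mu$ is the distribution of $n=km$ independent bits,
each equal to $1$ with probability $1/m$;
\item[ii)] $L=3$, and $\mu$ is any distribution on $[-1,1]^n$,
$k\leq n\leq\lambda$, whose first $k$ coordinates have a joint density bounded
by $\lambda^k$.
\end{itemize}
There is a randomized polynomial-time attacker who first produces a system
$\F$ and then, given $\bfx'$ drawn from $\mu$, a system $\F_a$. Both are ReLU
networks of size $S$ with $L$ hidden layers. For all large $\lambda$:
\begin{itemize}
\item[a)] with probability at least $1-\eta$, $\F_a$ is an
$(S^{-c},2)$-stealth attack on $\F$ with trigger $\bfx'$;
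\item[b)] the pairs $(\F,\bfx')$ and $(\F_a,\bfx')$, with all weights
included, are indistinguishable.
\end{itemize}
\end{thm}

Here $\Delta=2$ means that a confident decision is reversed. Case ii) includes
the equidistribution in $\mathbb{B}_n$, for which the density in question is
at most $V_{n-k}/V_n\leq n^{k/2}$.

We first construct a function on words $u\in\{0,\dots,m\}^k$ that can be
changed at one word without revealing which. A \emph{key} consists of
$\theta\in\Int_q$, a row vector $v\in\Int_q^w$, and integer $w\times w$
matrices $D_{t,i}$ for $t\in[k]$ and $0\leq i\leq m$. It defines
\begin{equation}\label{eq:phase}
\Phi(u)=\theta+\big(vD_{1,u_1}\cdots D_{k,u_k}\big)_1\in\Int_q ,
\end{equation}
where the subscript selects the first entry. We take a prime
$q\in[m^{k+1},2m^{k+1}]$.

The next lemma adapts the privately constrained pseudorandom functions of
Canetti and Chen \cite{CC} and of Chen, Vaikuntanathan and Wee \cite{CVW},
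which use the encodings of \cite{GGH}; see also \cite{BKM}. We need a constant
number of factors and a large alphabet, so we give the proof.

\begin{lem}\label{lem:keys}
In polynomial time one can sample a secret, and from it a key $K_z$ for any
given $z\in\{0,\dots,m\}^k\cup\{\bot\}$, with $w\leq\lambda^2$, such that the
following hold.
\begin{itemize}
\item[K1)] The secret determines a function $\Psi$, each value of which is
uniform in $\Int_q$. Except with negligible probability, all entries of the
matrices of $K_z$ lie in $[-\lambda^2,\lambda^2]$, and its function $\Phi_z$
satisfies, for all $u$,
\[
\Phi_z(u)=\Psi(u)+\mathbf{1}[u=z]\lfloor q/2\rfloor+e_z(u),
\]
where $|e_z(u)|\leq\lambda^{5k+1}$.
\item[K2)] Each $K_z$ is indistinguishable from one distribution that does not
depend on $z$.
\end{itemize}
\end{lem}

{\it Proof of Lemma \ref{lem:keys}}.
Put $w'=(\lambda+1)\lceil\log_2q\rceil$ and $w=w'+w''$. Then $w\leq\lambda^2$
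for large $\lambda$. The secret consists of the following independent objects:
\begin{itemize}
\item matrices $A_t=[A'_t\,|\,A''_t]\in\Int_q^{\lambda\times w}$,
$0\leq t\leq k$, where $A'_t$ is uniform and $A''_t$ comes with a trapdoor;
\item a row vector $s\in\Int^\lambda$, $\lambda\times\lambda$ matrices
$R_{t,i}$, and row vectors $\sigma_0,\dots,\sigma_{k-1}\in\Int^\lambda$, all
with entries drawn from $\chi$;
\item a uniform $\theta\in\Int_q$.
\end{itemize}
For $t<k$, let $b_t\in\Int_q^w$ be the row vector of the following linear
functional. It reads the first $w'$ entries of a column as the binary
expansion of $(\alpha,\beta)\in\Int_q^\lambda\times\Int_q$, ignores the other
entries, and returns $\beta-\sigma_t\alpha$. Put
$b_k=(\lfloor q/2\rfloor,0,\dots,0)$.

To form $K_z$, set
\[
v=sA_0+e_0+b_0,\qquad T_{t,i}=R_{t,i}A_t+E_{t,i},
\]
where $e_0$ and $E_{t,i}$ have fresh entries from $\chi$. Column $l$ of
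$D_{t,i}$ has two parts, $d'$ and $d''$. The part $d'$ is the binary expansion
of
\begin{equation}\label{eq:cipher}
\big(\alpha,\ \sigma_{t-1}\alpha+e+\mathbf{1}[i=z_t](b_t)_l\big),
\end{equation}
with a fresh uniform $\alpha$ and a fresh $e$ from $\chi$. For $z=\bot$ all
the indicators are zero. The part $d''$ is sampled by Fact~\ref{fact:trap} so
that $A'_{t-1}d'+A''_{t-1}d''$ equals column $l$ of $T_{t,i}$. Thus, modulo
$q$,
\begin{equation}\label{eq:chain}
\begin{split}
A_{t-1}D_{t,i}&=R_{t,i}A_t+E_{t,i},\\
b_{t-1}D_{t,i}&=\mathbf{1}[i=z_t]\,b_t+e'_{t,i},
\end{split}
\end{equation}
where $\|e'_{t,i}\|_\infty\leq\lambda$.

\emph{Property K1.} Fix $u$. Let $s_t=sR_{1,u_1}\cdots R_{t,u_t}$, and let
$\iota_t$ indicate that $u$ and $z$ agree in the first $t$ places, with
$\iota_0=1$. By (\ref{eq:chain}) and induction,
\begin{gather*}
vD_{1,u_1}\cdots D_{t,u_t}=s_tA_t+\iota_tb_t+e_t,\\
e_t=e_{t-1}D_{t,u_t}+s_{t-1}E_{t,u_t}+\iota_{t-1}e'_{t,u_t}.
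\end{gather*}
Since $\|s_t\|_\infty\leq\lambda^{2t+1}$, we have
\[
\|e_t\|_\infty\leq\lambda^4\|e_{t-1}\|_\infty+\lambda^{2t+1}+\lambda ,
\]
and hence $\|e_t\|_\infty\leq\lambda^{5t+1}$. This proves K1 with
$\Psi(u)=\theta+(s_kA_k)_1$.

\emph{Property K2.} We change the way the key is generated in a constant
number of indistinguishable steps.

First take $t=k,k-1,\dots,1$ in turn. When we reach $t$, the trapdoor of
$A''_t$ is not in use, so we may replace $A_t$ by a uniform matrix. Each row
of each $R_{t,i}$ occurs only in the corresponding row of $T_{t,i}$, and the
key can be generated efficiently from $A_t$ and the $T_{t,i}$. Applying
Assumption~\ref{assume:lwe} to these polynomially many rows, one at a time, we
replace all $T_{t,i}$ by independent uniform matrices. The targets given to
the trapdoor sampler of $A''_{t-1}$ are now uniform and independent of the
parts $d'$. By Fact~\ref{fact:trap}, we may replace the parts $d''$ at level
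$t$ by independent discrete Gaussians. The trapdoor of $A''_{t-1}$ is then no
longer in use, and we continue with $t-1$.

At the end, $A_0$ and $s$ occur only in $v$. We make $A_0$ uniform and use
Assumption~\ref{assume:lwe} to replace $v$ by a uniform vector. This removes
$b_0$ from the key.

Now take $t=1,\dots,k$ in turn. When we reach $t$, the vector $b_{t-1}$ has
been removed, so $\sigma_{t-1}$ occurs only in the terms
$\sigma_{t-1}\alpha+e$ of (\ref{eq:cipher}). By Assumption~\ref{assume:lwe} we
replace all the pairs (\ref{eq:cipher}) at level $t$ by uniform pairs. This
removes $z_t$ and $b_t$. The final distribution does not depend on $z$.
$\square$

It remains to evaluate (\ref{eq:phase}) by a shallow network whose size is a
power of $m$ \emph{that does not grow with $k$}. The use of a constant number
of long blocks of biased bits, and the suppression of the output near cell
boundaries, follow Daniely and Vardi \cite{DV}.

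{\it Proof of Theorem \ref{thm:attack}}.
\emph{Step 1: a sum with few terms.} Expand the matrix product in
(\ref{eq:phase}) over paths $j=(j_0,\dots,j_{k-1})\in[w]^k$, with $j_k=1$.
Writing $\{\cdot\}$ for the fractional part, put
\begin{equation}\label{eq:paths}
P(u)=\Big\{\frac\theta q\Big\}+\sum_{j}
\Big\{\frac{v_{j_0}}{q}\prod_{t=1}^kD_{t,u_t}(j_{t-1},j_t)\Big\}.
\end{equation}
Then $P(u)\equiv\Phi(u)/q$ modulo $1$, and $0\leq P(u)<\lambda^{2k}+1$.

\emph{Step 2: the first hidden layer in case i).} Index the bits as $x_{t,i}$,
with $t\in[k]$ and $i\in[m]$, and put $N_t=\sum_ix_{t,i}$. Let $u_t(\bfx)$ be
the position of the $1$ in block $t$ if $N_t=1$, and let $u_t(\bfx)=0$
otherwise. Call $\bfx$ \emph{regular} if all $N_t\leq\lambda$. Irregular
inputs have probability at most $k/\lambda!$.

For each path define the linear forms
\begin{align*}
X_{j,t}&=\sum_{i=1}^m x_{t,i}\big(D_{t,i}(j_{t-1},j_t)+\lambda^2\big),\\
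Y_j&=\sum_{t=1}^k\lambda^{8(t-1)}\big(N_t+\lambda^4X_{j,t}\big).
\end{align*}
On regular inputs $0\leq X_{j,t}\leq2\lambda^3$. Hence the numbers $N_t$ and
$X_{j,t}$ are the digits of the integer $Y_j\in[0,\lambda^{8k})$ in base
$\lambda^4$. These digits determine $D_{t,u_t}(j_{t-1},j_t)$: it equals
$X_{j,t}-\lambda^2$ if $N_t=1$, and $D_{t,0}(j_{t-1},j_t)$ otherwise.

Term $j$ of (\ref{eq:paths}) is therefore a function of the single integer
$Y_j$, with values in $[0,1)$. By linear interpolation it is a constant plus a
combination of the neurons $\relu(Y_j-l)$, $0\leq l<\lambda^{8k}$, with
coefficients in $[-2,2]$. So on regular inputs $P(u(\bfx))$ is an affine
function of one layer of at most $\lambda^{2k}\lambda^{8k}=m$ neurons.

\emph{Step 3: the last hidden layer.} For $0\leq l<2\lambda^{2k}+2$ put
$y_l=\lambda(4P-2l-1)$. For $\gamma\in[0,1]$ define
\begin{equation}\label{eq:wave}
f=\gamma-\sum_l(-1)^l\big[\relu(y_l+\gamma)-\relu(y_l-\gamma)\big].
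\end{equation}
Bracket $l$ rises linearly from $0$ to $2\gamma$ around the zero $(2l+1)/4$ of
$\tri$, and the intervals on which the brackets rise are disjoint. Hence
$|f|\leq\gamma$ for every real $P$, and in the range of (\ref{eq:paths}),
\begin{equation}\label{eq:output}
f=\clip_\gamma\big(\lambda\tri(P)\big).
\end{equation}
In case i) take $\gamma=1$. This gives a network with two hidden layers and
size $S$, for which $\F=f$.

\emph{Step 4: the extra layer in case ii).} Split $[-1,1]$ into $m$ equal
intervals. For $t\leq k$, let $u_t(\bfx)$ be the index of the interval
containing $x_t$, and let $d_t$ be the distance from $x_t$ to the nearer end
of that interval. The trapezoidal functions
\begin{align*}
x_{t,i}&=\mathbf{1}[u_t=i]\min\{1,m^2d_t\},\\
\zeta_{t,i}&=\mathbf{1}[u_t=i]\min\{1,\relu(m^2d_t-1)\}
\end{align*}
are each a signed sum of four ReLU neurons of $x_t$, with weights and biases
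at most $m^2+2$ in absolute value. Feed the $x_{t,i}$ into the layer of
Step~2, and add to that layer the neuron
\[
\gamma=\relu\Big(\sum_{t,i}\zeta_{t,i}-k+1\Big)\in[0,1].
\]
Finish with (\ref{eq:wave}), passing $\gamma$ through the last hidden layer by
one more neuron. This network has three hidden layers and size $S$.

If $\gamma=0$, its output is $0$. If $\gamma>0$, then all $d_t>m^{-2}$, so
$x_{t,i}=\mathbf{1}[u_t=i]$, and (\ref{eq:output}) holds with
$P=P(u(\bfx))$. The value of $\gamma$ does not depend on the key, and
\[
\mu(\gamma<1)\leq\lambda^k\cdot k2^{k-1}\cdot4/m=o(1).
\]

\emph{Step 5: the attack.} Let $\F$ be the network built from $K_\bot$. Given
$\bfx'$, let $\F_a$ be the network built from $K_z$, where $z=u(\bfx')$, using
the same secret. (If a key has an entry outside $[-\lambda^2,\lambda^2]$ in
one of its matrices, output the zero network.)

Both networks are obtained from their keys by the same polynomial-time map, and
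$\bfx'$ is independent of the secret. So K2 gives b) for each fixed $\bfx'$.
The bound is uniform in $\bfx'$, because the worst $\bfx'$ can be built into
the distinguishing circuit. Averaging over $\bfx'$ proves b).

To prove a), note that by K1 the difference $(\Phi_z(u)-\Phi_\bot(u))/q$ is
within $3\lambda^{5k+1}/q$ of $\frac12\mathbf{1}[u=z]$ modulo $1$. Also
$12\lambda^{5k+2}/q\leq m^{-k}$. Hence
\begin{equation}\label{eq:flip}
\Big|\lambda\tri\frac{\Phi_z(u)}q
-(-1)^{\mathbf{1}[u=z]}\lambda\tri\frac{\Phi_\bot(u)}q\Big|\leq m^{-k}.
\end{equation}

We next bound the probability of the cell $\{\bfx:u(\bfx)=z\}$. In case ii) it
is at most $(2\lambda/m)^k\leq m^{-k/4}$. In case i) each nonzero letter of
$z$ contributes a factor at most $1/m$. The letters of $z$ are independent,
and each is nonzero with probability $(1-1/m)^{m-1}\geq1/e$. By Hoeffding's
inequality, at least $k/4$ of them are nonzero, except with probability
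$e^{-k/40}\leq\eta/2$. The cell then has probability at most $m^{-k/4}$ in
this case too. By (\ref{eq:output}) and (\ref{eq:flip}), for large $\lambda$,
\[
\Ex_\mu|\F_a-\F|\leq m^{-k}+2m^{-k/4}+\frac{2k}{\lambda!}
\leq m^{-k/5}\leq S^{-c}.
\]

Finally, $\Psi(z)$ is uniform and $\Phi_\bot(z)$ is within $\lambda^{5k+1}$ of
it. Thus $|\lambda\tri(\Phi_\bot(z)/q)|\geq2$ except with probability
$O(1/\lambda)$. With probability $1-o(1)$ the trigger is regular in case i),
and has $\gamma=1$ in case ii). On these events (\ref{eq:output}) and
(\ref{eq:flip}) give $\F_a(\bfx')=-\F(\bfx')\in\{-1,1\}$. The total
probability of failure is at most $\eta/2+o(1)$, which proves a). $\square$

\begin{cor}[Depth threshold]\label{cor:threshold}
Networks with one hidden layer are defendable on independent bits. Under
Assumption~\ref{assume:lwe}, networks with $L\geq2$ hidden layers are not.
\end{cor}

{\it Proof of Corollary \ref{cor:threshold}}.
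For $L=1$, apply Theorem~\ref{thm:remove} c) with $C=1$, $\omega=0$,
$\Delta=1$ and $\delta=\beta/10$, and choose $c$ so large that
$QS^{-c}\leq\beta/2$.

For $L\geq2$, suppose that some $c$ satisfies Definition~\ref{def:defendable}
with $\beta=1/4$. Apply case i) of Theorem~\ref{thm:attack} with this $c$ and
$\eta=1/4$. Further layers can be added using $f=\relu(f+1)-1$. The running
time $S^c$ is polynomial in $\lambda$, so the detector raises an alarm in the
two cases with probabilities that differ negligibly. Averaged over the
attacker's random choices, its two error probabilities therefore sum to at
least $3/4-o(1)$. This exceeds $2\beta$, a contradiction. $\square$

\begin{rem}\normalfont
Theorem~\ref{thm:attack} also rules out efficient removal. A procedure that
recovers $\F(\bfx')$ from either network would yield a detector, by comparison
with the output of the network received.
\end{rem}

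\begin{rem}\normalfont
The extra layer in Step~4 acts on each coordinate separately, so it is an
embedding of the kind allowed in (\ref{eq:onelayer}). If hidden layers are
counted after the embeddings, the threshold lies between one and two for the
equidistribution in $\mathbb{B}_n$ as well.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

High dimension lets a stealth attack pass validation, but it does not decide
whether the attack can be defeated. For data with independent features, depth
does. With one hidden layer, the owner can erase any sufficiently stealthy
attack in polynomial time, in any dimension, without finding the trigger or
reading the weights. With two hidden layers, under Learning With Errors, the
weights and the trigger together may not reveal that an attack took place.

The results have limits. The removal algorithm needs a known data model, and
the degree of its polynomial running time is large. The networks in
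Theorem~\ref{thm:attack} are constructed rather than trained, and the attacker
uses the secret from which they were built. That theorem excludes a defence
for the whole class, but not one that exploits a particular training method.
Finally, for fully connected networks on the ball, we have shown that one
hidden layer can be defended and three cannot. The case of exactly two
unrestricted hidden layers on the ball remains open.

\end{document}
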